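\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\ba}{{\boldsymbol{\alpha}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uV}{\underline{V}}

\begin{document}

\title{Lifted Bellman Equations of McKean--Vlasov Type:\\ The Minimal Viscosity Solution via Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we find the extremal viscosity solutions of the Hamilton--Jacobi--Bellman (HJB for short) equation of McKean--Vlasov control, lifted to $L^2$ and tested against twice Fr\'echet differentiable functions. The only noise is common, and each agent may control its own volatility. We assume that the control set is compact, that the data are Lipschitz (for the $1$-Wasserstein distance in the measure), and that the cost is non-recursive. Among solutions of polynomial growth that are uniformly continuous on bounded sets, the value function is the largest. The smallest is the large population limit of a different control problem, in which agents may exchange part of their variance for \emph{independent jumps of arbitrary size}, although the equation has no nonlocal term. Uniqueness therefore holds exactly when this exchange gains nothing in the limit. It holds for linear-convex problems, and it holds for all costs if and only if the volatility is uncontrolled. For $\mathrm{d}X=u\,\mathrm{d}W$, $u=\pm1$, with terminal cost $\Phi(X_T)$ and no running cost, it fails unless $\Phi$ is affine.
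\end{abstract}

\noindent\textbf{AMS subject classifications:} 93E20, 49L25, 35R15.

\noindent\textbf{Key words:} McKean--Vlasov control, Common noise, Hamilton--Jacobi--Bellman equation, Minimal viscosity solution, Non-uniqueness, Controlled jump diffusions.

\tableofcontents

\section{Introduction}

A function of a probability measure can be lifted to a function of a square integrable random variable. This device of Lions turns the HJB equation of a McKean--Vlasov control problem into an equation on a Hilbert space, where second order viscosity solutions have been studied since \cite{L1,L3} (see the monograph of Fabbri, Gozzi and \'Swi\k{e}ch \cite{FGS}). Pham and Wei \cite{PW} took this route for controls adapted to the common noise. Gangbo, Mayorga and \'Swi\k{e}ch \cite{GMS}, and later \'Swi\k{e}ch and Wessels \cite{SW}, applied it to agents who are driven by a common noise and control their own drifts. Zhang \cite{Z} allows recursive costs and lets each agent control its volatility as well. The main theorem of \cite{Z} asserts that the value function is still the only viscosity solution of the lifted equation.

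Other authors change the notion of solution. Lions' first paper \cite{L1} uses a larger class of test functions. Zhou, Touzi and Zhang \cite{ZTZ} obtain uniqueness with controlled volatility by adding a singular component to the test functions, and \cite{CGKPR,CTQ,BEHZ} work on the Wasserstein space itself. It is known that smooth functions of measures need not have twice Fr\'echet differentiable lifts (see \cite{BLPR} and Remark 4.2 of \cite{PW}). It is also known that second order smoothing and subdifferential calculus can fail in Hilbert spaces (see Nemirovskii and Semenov \cite{NS}, and Deville and El Haddad \cite{DE}). To our knowledge, the solutions of the lifted equation with individually controlled volatility have not been described.

Our aim is to give sharp upper and lower bounds for all of them. We work under (A1)--(A2) below, a special case of the assumptions of \cite{Z}. The main points are the following.

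\begin{itemize}
\item Every solution lies between two law-invariant solutions $\uV\le V$ (Theorem \ref{main}). Here $V$ is the value function, and $\uV$ is the limit of the values of explicit $N$-agent problems with jumps.

\item The jumps appear for the following reason. If agents randomize their exposure to the common noise independently, part of their covariance becomes diagonal. Independent jumps can produce the same covariance. A jump of size $z$ by one agent out of $N$ has $L^2$ norm $|z|/\sqrt N$, so a twice Fr\'echet differentiable function cannot distinguish such jumps from a diffusion. The harder half of the theorem says that nothing lower can be achieved.

\item For $\mathrm{d}X=u\dd W$, $u=\pm1$, and terminal cost $|X_T|$, the minimal solution does not depend on time, and $V-\uV$ equals $\sqrt{2(T-t)/\pi}$ at the origin (Theorem \ref{ex}). More generally, every controlled volatility leads to non-uniqueness for some cost (Theorem \ref{dich}). So the uniqueness assertion of \cite{Z} fails for individual controls; Remark \ref{zhang} makes this precise.

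\item For linear dynamics and convex costs, uniqueness holds even with controlled volatility (Theorem \ref{conv}), although the compactness hypothesis of the standard comparison theorem is then violated.
\end{itemize}

Several ingredients are borrowed. Mixing volatilities through independent Brownian motions is the classical relaxation of \cite{EM}. The smoothing of the $N$-agent value is a variant of Krylov's shaking of coefficients \cite{Kr}, and integrating it against product measures follows \cite{CGKPR,CTQ}. The resulting function is not an admissible test function on $L^2$. Our main step, Lemma \ref{touch}, uses a duality between jump measures and supporting paraboloids to touch it from below by one that is.

The paper is arranged as follows. Section \ref{s2} introduces the two control problems. Section \ref{s3} proves the main theorem, and Section \ref{s4} applies it. Section \ref{s5} contains closing remarks, and three technical proofs are given in Appendix \ref{app}.

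We shall use the following notation.
\begin{itemize}
\item $\Omega^1=[0,1)$ carries Lebesgue measure, with expectation $\E^1$. We put $H=L^2(\Omega^1;\R^n)$, with norm $\|\cdot\|$, and $\|\xi\|_1=\E^1|\xi|$. The law of $\xi$ is $\mu_\xi\in\mathcal P_2=\mathcal P_2(\R^n)$, and $\W$ is the $1$-Wasserstein distance. A function on $\mathcal P_2$ is identified with its lift to $H$.
\item $I_i=[\frac{i-1}N,\frac iN)$. A point $x\in(\R^n)^N$ is identified with $\sum_ix_i\one_{I_i}$. These functions form a subspace $H_N$ of $H$, and $\xi_N$ is the projection of $\xi$ on $H_N$.
\item For a bounded self-adjoint operator or symmetric matrix $Q$, we write $Q[h]=\langle Qh,h\rangle$. If $h$ has several columns, $Q[h]$ is the sum over the columns. Volatility matrices carry the Frobenius norm, and symmetric matrices the operator norm.
\item $\mathcal C$ is the class of functions on $[0,T]\times H$ that have polynomial growth and are uniformly continuous on bounded sets.
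\item Constants denoted by $C$ do not depend on $N$ or on the control.
\end{itemize}

\section{Control Systems of McKean--Vlasov Type and Their Jump Relaxation}\label{s2}

Let $W$ be a $d$-dimensional Brownian motion on a separate probability space, with expectation $\E$. We make the following assumptions throughout.
\begin{enumerate}
\item[\textbf{(A1)}] The set $U\subset\R^k$ is compact. The maps $(b,\sigma):\R^n\times\mathcal P_2\times U\to\R^n\times\R^{n\times d}$ are Lipschitz, where $\mathcal P_2$ carries the distance $\W$.
\item[\textbf{(A2)}] The costs $f:\R^n\times\mathcal P_2\times U\to\R$ and $\Phi:\R^n\times\mathcal P_2\to\R$ are Lipschitz in the same sense.
\end{enumerate}
Let $\mathcal A$ be the set of measurable maps $a:\Omega^1\to U$, and put
\begin{gather*}
B(\xi,a)=b(\xi,\mu_\xi,a),\qquad \Sigma(\xi,a)=\sigma(\xi,\mu_\xi,a),\\
F(\xi,a)=\E^1f(\xi,\mu_\xi,a),\qquad G(\xi)=\E^1\Phi(\xi,\mu_\xi).
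\end{gather*}
As in \cite{Z}, a control may depend on the label $\omega^1\in\Omega^1$ and on the past of $W$. It is thus a progressive $\mathcal A$-valued process $(a_s)$. The state and the value function are given by
\begin{gather*}
\mathrm dX_s=B(X_s,a_s)\dd s+\Sigma(X_s,a_s)\dd W_s,\qquad X_t=\xi\in H,\\
V(t,\xi)=\inf_{(a_s)}\E\Big[\int_t^TF(X_s,a_s)\dd s+G(X_T)\Big].
\end{gather*}

We now describe the problem with jumps.

\begin{definition}\label{action}
An action $\alpha$ of order $m\ge1$ consists of an array $(u_{jl})_{j,l\le m}$ in $U$ and a step function $\kappa:\R_+\to\R^{m^2d}$ of bounded support with $\int\kappa\kappa^\top\mathrm de\le I$. Omitting the variables in $\R^n\times\mathcal P_2$, we set
\begin{gather*}
b^\alpha=\frac1{m^2}\sum_{j,l}b(u_{jl}),\qquad f^\alpha=\frac1{m^2}\sum_{j,l}f(u_{jl}),\qquad \sigma_j=\frac1m\sum_l\sigma(u_{jl}),\\
S^\alpha=\frac1{\sqrt m}(\sigma_j)_j\in\R^{n\times md},\qquad
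\Gamma^\alpha=\frac1m\big(\sigma(u_{jl})-\sigma_j\big)_{j,l}\in\R^{n\times m^2d}.
\end{gather*}
A profile is an $N$-tuple $\ba=(\alpha^1,\dots,\alpha^N)$ of actions of the same order. It is pure if the order is $1$, in which case $S^{\alpha^i}=\sigma(u^i_{11})$ and $\Gamma^{\alpha^i}=0$.
\end{definition}

Take independent copies $W^1=W,W^2,\dots$ of $W$. Independently of these, take independent compensated Poisson random measures $\tilde{\mathcal N}^1,\dots,\tilde{\mathcal N}^N$ with intensity $\mathrm ds\dd e$. A \emph{strategy} on $[t,T]$ is a process $(\ba_s)$ taking finitely many values in the set of profiles. It is constant on each interval $(t_r,t_{r+1}]$ of a deterministic partition, with a value determined by the noise increments on $[t,t_r]$. The state $X=(X^1,\dots,X^N)\in H_N$ starts from $x$ and solves
\begin{equation}\label{sys}
\mathrm dX^i_s=b^{\alpha^i_s}\dd s+S^{\alpha^i_s}\dd\mathbf W_s+\int_{\R_+}\Gamma^{\alpha^i_s}\kappa^i_s(e)\,\tilde{\mathcal N}^i(\mathrm ds,\mathrm de).
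\end{equation}
Here the coefficients are evaluated at $(X^i_{s-},\mu_{X_{s-}})$, and $\mathbf W=(W^1,\dots,W^m)$ for the current order $m$. With $F^\ba(x,\mu)=\frac1N\sum_if^{\alpha^i}(x_i,\mu)$, define
\[
v_N(t,x)=\inf_{(\ba_s)}\E\Big[\int_t^TF^{\ba_s}(X_s,\mu_{X_s})\dd s+G(X_T)\Big].
\]
Let $v_N^0$ be the same infimum over strategies that use only pure profiles.

\begin{remark}
Think of $j$ as a public lottery and of $l$ as a private one. Then $\Gamma^\alpha(\Gamma^\alpha)^\top$ is the covariance created by the private lottery. In (\ref{sys}) it is removed from the diffusion and serves as a budget for jumps. The agent need not spend all of it.
\end{remark}

We have $|S^\alpha|^2+|\Gamma^\alpha|^2=m^{-2}\sum_{j,l}|\sigma(u_{jl})|^2$ and $\int|\Gamma^\alpha\kappa|^2\mathrm de\le|\Gamma^\alpha|^2$, and likewise for increments in $(x,\mu)$. So the Lipschitz and growth constants of (\ref{sys}) do not depend on the profile, and
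\begin{equation}\label{mom}
\E\|X_s-x\|^2\le C(1+\|x\|^2)(s-t).
\end{equation}

\begin{lemma}\label{basic}
Let $v=v_N$ or $v=v_N^0$. For $t\le s$ and $x,y\in H_N$,
\begin{gather}
|v(t,x)-v(s,y)|\le C\W(\mu_x,\mu_y)+C(1+\|x\|)\sqrt{s-t},\label{lip}\\
v(t,x)=\inf_{(\ba_r)}\E\Big[\int_t^sF^{\ba_r}(X_r,\mu_{X_r})\dd r+v(s,X_s)\Big],\label{dpp}
\end{gather}
where the strategies are pure if $v=v_N^0$.
\end{lemma}

We call $\hat V$ a \emph{limit point} of $(v_N)$ if it is law-invariant, satisfies (\ref{lip}) on $H$, and along a subsequence
\begin{equation}\label{lim}
\sup_{t\in[0,T],\,x\in H_N}\frac{|v_N(t,x)-\hat V(t,x)|}{1+\|x\|^2}\longrightarrow0 .
\end{equation}
Limit points of $(v_N^0)$ are defined in the same way.

\begin{lemma}\label{compact}
There are numbers $r_N>0$ tending to $0$ such that, for all $\xi\in H$,
\begin{equation}\label{emp}
\int\W(\mu_x,\mu_\xi)^2\,\mu_\xi^{\otimes N}(\mathrm dx)\le r_N^2\|\xi\|^2 .
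\end{equation}
Every subsequence of $(v_N)$ or of $(v_N^0)$ has a limit point.
\end{lemma}

Both lemmas are proved in the Appendix.

\section{Hamilton--Jacobi--Bellman Equation and Its Extremal Solutions}\label{s3}

For $q\in H$ and a bounded self-adjoint operator $Q$ on $H$, put
\begin{gather*}
\ell(\xi,a;q,Q)=F(\xi,a)+\langle q,B(\xi,a)\rangle+\tfrac12Q[\Sigma(\xi,a)],\\
\mathcal H(\xi,q,Q)=\inf_{a\in\mathcal A}\ell(\xi,a;q,Q).
\end{gather*}
The lifted HJB equation is
\begin{equation}\label{hjb}
\partial_tv+\mathcal H(\xi,Dv,D^2v)=0\quad\text{in }(0,T)\times H,\qquad v(T,\cdot)=G .
\end{equation}

\begin{definition}
A test function is a function $\varphi$ for which $\partial_t\varphi$ and the Fr\'echet derivatives $D\varphi$, $D^2\varphi$ exist and are continuous. A function $v\in\mathcal C$ is a sub-solution of (\ref{hjb}) if $v(T,\cdot)\le G$ and, for every test function $\varphi$,
\[
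\partial_t\varphi+\mathcal H(\xi,D\varphi,D^2\varphi)\ge0
\]
at each local maximum of $v-\varphi$ in $(0,T)\times H$. Super-solutions are defined with local minima and both inequalities reversed. A viscosity solution is both a sub-solution and a super-solution.
\end{definition}

We use the following case of the Hilbert space theory (\cite{L3}; Theorems 3.50 and 3.66 of \cite{FGS}, with no unbounded operator).

\begin{proposition}\label{known}
Restrict the infimum in $\mathcal H$ to a closed set $\mathcal A_0\subset\mathcal A$ such that $\{\Sigma(\xi,a):a\in\mathcal A_0\}$ is relatively compact in $H^d$ for every $\xi$. Take any horizon, and any terminal datum of polynomial growth that is uniformly continuous on bounded sets. Then every sub-solution lies below every super-solution, and the value function for controls in $\mathcal A_0$ is a viscosity solution.
\end{proposition}

\begin{remark}\label{zhang}
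In \cite{Z} the lifted Hamiltonian is written with the infimum inside $\E^1$ and with $Q$ a random matrix. For such multiplication operators it agrees with $\mathcal H$. Hessians of test functions are general operators, and $\mathcal H$ is the extension that dynamic programming gives for the controls of \cite{Z}. Our statements about \cite{Z} refer to this equation. The uniqueness proof there treats Hypothesis 3.47 of \cite{FGS} as automatic. That hypothesis is the reason for the compactness required in Proposition \ref{known}. Compactness holds if all agents must use the same control. It fails for $\sigma=u\in\{-1,1\}$, because $\mathcal A$ contains the Rademacher functions.
\end{remark}

Our main result is the following.

\begin{theorem}\label{main}
Assume \emph{(A1)--(A2)}. The whole sequence $(v_N)$ converges in the sense of (\ref{lim}) to a function $\uV$. Both $\uV$ and $V$ are law-invariant viscosity solutions of (\ref{hjb}) satisfying (\ref{lip}). Every super-solution is at least $\uV$, and every sub-solution is at most $V$. In particular, (\ref{hjb}) has a unique viscosity solution if and only if $\uV=V$.
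\end{theorem}

We need four lemmas. The first shows that the equation does not detect the jumps.

\begin{lemma}\label{sol}
Every limit point $\hat V$ of $(v_N)$ or of $(v_N^0)$ is a viscosity solution.
\end{lemma}

\paragraph{Proof.}
Clearly $\hat V\in\mathcal C$ and $\hat V(T,\cdot)=G$. Let $\hat V-\varphi$ have a local minimum at $(t,\xi)$, and let $(p,q,Q)=(\partial_t\varphi,D\varphi,D^2\varphi)(t,\xi)$. Constants may depend on these data. Fix $\eta\in(0,1)$. By Taylor's formula and (\ref{lip}), for small $\tau\ge0$ and all $h\in H$,
\begin{equation}\label{tay}
\begin{split}
\hat V(t+\tau,\xi+h)-\hat V(t,\xi)\ge{}&p\tau+\langle q,h\rangle+\tfrac12Q[h]\\
&-\eta(\tau+\|h\|^2)-C_\eta\min(\|h\|^2,\|h\|^4).
\end{split}
\end{equation}

\emph{Step 1.} Define symmetric $n\times n$ matrices by $Q_i[y]=Q[y\one_{I_i}]$. Let $h=y\one_{I_i}$ have norm $r$, so that $\|h\|_1=r/\sqrt N$. Add (\ref{tay}) for $h$ and $-h$, with $\tau=0$. Since $\hat V$ is Lipschitz for $\|\cdot\|_1$,
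\[
Q[h]/r^2\le2\eta+2C_\eta r^2+C/(r\sqrt N).
\]
Choosing $r$ small, we get for all large $N$
\begin{equation}\label{diag}
Q_i\le\frac{3\eta}N\,I,\qquad i=1,\dots,N .
\end{equation}

\emph{Step 2.} Let $x=\xi_N$ and let $\ba$ be a profile of order $m$. Write $b_i,S_i,\Gamma_i$ for its coefficients at $(x_i,\mu_x)$, and put $\mathbf b=\sum_ib_i\one_{I_i}$, $\mathbf S=\sum_iS_i\one_{I_i}$. Draw $j,l_1,\dots,l_N$ independently and uniformly from $\{1,\dots,m\}$, and let $a=\sum_iu^i_{jl_i}\one_{I_i}\in\mathcal A$. Given $j$, the matrices $\sigma(u^i_{jl_i})-\sigma^i_j$ are independent and centered. So the mean of $Q[\Sigma(x,a)]$ is $Q[\mathbf S]+\sum_i\tr(Q_i\Gamma_i\Gamma_i^\top)$.

If $0\le\Xi_i\le\Gamma_i\Gamma_i^\top$, then (\ref{diag}) gives $\tr(Q_i\Xi_i)\ge\tr(Q_i\Gamma_i\Gamma_i^\top)-3\eta|\Gamma_i|^2/N$. Therefore
\begin{equation}\label{round}
F^\ba(x,\mu_x)+\langle q,\mathbf b\rangle+\tfrac12Q[\mathbf S]+\tfrac12\sum_i\tr(Q_i\Xi_i)\ge\mathcal H(x,q,Q)-C\eta .
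\end{equation}

\emph{Step 3.} Fix a small $\tau>0$. Below, $o(1)$ refers to $N\to\infty$ along the subsequence. Take a $1/N$-optimal strategy in (\ref{dpp}) on $[t,t+\tau]$, starting from $x=\xi_N$. Freeze the coefficients of the stochastic integrals in (\ref{sys}) at $(x_i,\mu_x)$. Let $M'$ be the part of these frozen integrals that comes from marks with $|\Gamma_i\kappa^i|>N^{1/4}$, and let $M$ be the rest, including the Brownian part. Define $R$ by $X_{t+\tau}=\xi+M+M'+R$.

The martingale ending at $M$ has predictable quadratic variation of bounded density, and its jumps have norm at most $N^{-1/4}$ in $H$. It\^o's formula and (\ref{mom}) give
\begin{gather*}
\E\|M'\|_1\le C\tau N^{-1/4},\qquad\E\|M\|^2\le C\tau,\qquad \E\|M\|^4\le C(\tau^2+\tau N^{-1/2}),\\
\E\|R\|^2\le C\tau^2+o(1),\qquad\Big\|\E R-\E\int_t^{t+\tau}\mathbf b\dd s\Big\|\le C\tau^{3/2}+o(1).
\end{gather*}
By (\ref{dpp}), (\ref{lim}) and the Lipschitz property for $\|\cdot\|_1$, which lets us discard $M'$,
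\[
\hat V(t,\xi)\ge\E\Big[\int_t^{t+\tau}F^{\ba_s}(x,\mu_x)\dd s+\hat V(t+\tau,\xi+M+R)\Big]-C\tau^{3/2}-o(1).
\]
Apply (\ref{tay}) with $h=M+R$, and note that $\min(\|h\|^2,\|h\|^4)\le16\|M\|^4+4\|R\|^2$. We have
\[
\E Q[h]=\E\int_t^{t+\tau}\Big(Q[\mathbf S]+\sum_i\tr(Q_i\Xi_i)\Big)\mathrm ds+O(\tau^{3/2})+o(1),
\]
where $\Xi_i\le\Gamma_i\Gamma_i^\top$ is the covariance rate of the retained jumps of agent $i$. Hence (\ref{round}) yields
\[
0\ge\tau\big(p+\mathcal H(\xi,q,Q)-C\eta\big)-C_\eta\tau^{3/2}-o(1).
\]
Let $N\to\infty$, divide by $\tau$, and let $\tau\to0$ and then $\eta\to0$. This proves the super-solution property.

\emph{Step 4.} At a local maximum, (\ref{tay}) holds with the inequality and the signs of the two error terms reversed. Given $a\in\mathcal A$, use in (\ref{dpp}) pure profiles that are constant in time and converge to $a$ in measure. There are no jumps, and the estimates of Step 3 give $p+\ell(\xi,a;q,Q)\ge0$. \hfill$\Box$

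\medskip
For the lower bound we first smooth $v_N$. Let $\mathscr L^\ba_{z,\mu}$ be the generator of (\ref{sys}) when the coefficients $b_i,S_i,\Gamma_i$ are frozen at $(z_i,\mu)$:
\[
\begin{split}
\mathscr L^\ba_{z,\mu}\psi(x)={}&\sum_ib_i\cdot D_i\psi+\frac12\sum_{i,i'}\tr\big(S_i^\top D_iD_{i'}\psi\,S_{i'}\big)\\
&+\sum_i\int\big[\psi(x+\Gamma_i\kappa^i\one_{I_i})-\psi(x)-D_i\psi\cdot\Gamma_i\kappa^i\big]\mathrm de .
\end{split}
\]
Here $D_i$ is the gradient in $x_i$.

\begin{lemma}\label{smooth}
For $\varepsilon\in(0,1]$ there is $\psi\in C^\infty([0,T]\times H_N)$, symmetric in $x_1,\dots,x_N$, with the following properties. Each derivative of $\psi$ that involves a space variable is bounded. We have $|\psi-v_N|\le C\varepsilon(1+\|x\|)$, and for all $t,x,\ba,\mu$,
\begin{equation}\label{sub}
\partial_t\psi(t,x)+\mathscr L^\ba_{x,\mu}\psi(t,x)+F^\ba(x,\mu)\ge-C\Big(\varepsilon+\frac{\W(\mu_x,\mu)^2}\varepsilon\Big).
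\end{equation}
The constant $C$ does not depend on $\varepsilon$.
\end{lemma}

The proof is in the Appendix. Next comes the duality between jumps and paraboloids. For $\phi\in C^2(\R^n)$, put
\begin{gather*}
\Delta(y,z)=\phi(y+z)-\phi(y)-\nabla\phi(y)\cdot z,\\
\mathcal M(y)=\big\{A\text{ symmetric}:\tfrac12A[z]\le\Delta(y,z)\text{ for all }z\in\R^n\big\}.
\end{gather*}

\begin{lemma}\label{dual}
Suppose $|\nabla^2\phi|\le\Lambda$, with $\Lambda>0$. Let $y\in\R^n$, $\Gamma\in\R^{n\times D}$ and $\delta\in(0,1)$. There are $A\in\mathcal M(y)$ with $|A|\le\Lambda(n+1/\delta)$, and a step function $\kappa:\R_+\to\R^D$ of bounded support with $\int\kappa\kappa^\top\mathrm de\le I$, such that
\[
\int\Delta(y,\Gamma\kappa)\dd e\le\tfrac12A[\Gamma]+(n+2)\Lambda\sqrt\delta\,|\Gamma|^2 .
\]
\end{lemma}

\paragraph{Proof.}
If $\Gamma=0$, take $A=-\Lambda I$ and $\kappa=0$. Otherwise put $\theta=\delta|\Gamma|^2$ and $\Xi_0=\Gamma\Gamma^\top+\theta I$. For $\Xi\ge0$ define, over finite sums,
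\[
J(\Xi)=\inf\Big\{\sum_r\lambda_r\Delta(y,z_r):\ \lambda_r\ge0,\ \sum_r\lambda_rz_rz_r^\top\le\Xi\Big\}.
\]
The function $J$ is convex and positively homogeneous, and $-\frac\Lambda2\tr\Xi\le J(\Xi)\le0$. It has a subgradient $A/2$ at the interior point $\Xi_0$. Thus $\frac12\tr(A\Xi)\le J(\Xi)$ for all $\Xi\ge0$, with equality at $\Xi_0$. Taking $\Xi=zz^\top$ shows that $A\in\mathcal M(y)$ and $A\le0$. It follows that $J(\Xi_0)\le\frac12A[\Gamma]$. It also follows that $\theta|A|\le-\tr(A\Xi_0)\le\Lambda\tr\Xi_0$, which is the bound on $A$.

Choose $(\lambda_r,z_r)$ attaining $J(\Xi_0)$ up to $\Lambda\sqrt\delta|\Gamma|^2$. Let $\kappa$ take the values $k_r=\Gamma^\top\Xi_0^{-1}z_r$ on disjoint intervals of lengths $\lambda_r$, and vanish elsewhere. Then $\int\kappa\kappa^\top\mathrm de\le\Gamma^\top\Xi_0^{-1}\Gamma\le I$. Moreover $|\Gamma k_r|\le|z_r|$ and $z_r-\Gamma k_r=\theta\Xi_0^{-1}z_r$. By the Cauchy--Schwarz inequality,
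\[
\begin{split}
\sum_r\lambda_r|\Delta(y,z_r)-\Delta(y,\Gamma k_r)|&\le\Lambda\sum_r\lambda_r|z_r|\,|\theta\Xi_0^{-1}z_r|\\
&\le\Lambda\sqrt{n\theta\tr\Xi_0}\le(n+1)\Lambda\sqrt\delta\,|\Gamma|^2 .
\end{split}
\]
This gives the claim. \hfill$\Box$

\begin{lemma}\label{touch}
Let $N\ge2$ satisfy $r_N\le1$. Take $\psi$ from Lemma \ref{smooth} with $\varepsilon=r_N$, and put $\Psi(t,\xi)=\int\psi(t,x)\,\mu_\xi^{\otimes N}(\mathrm dx)$. For every $(t,\xi)\in(0,T)\times H$ there is a test function $\chi$ such that $\chi\le\Psi$ near $(t,\xi)$ and, at $(t,\xi)$,
\[
\chi=\Psi,\qquad\partial_t\chi+\mathcal H(\xi,D\chi,D^2\chi)\ge-Cr_N(1+\|\xi\|^2).
\]
\end{lemma}

\paragraph{Proof.}
Write $\mu=\mu_\xi$ and define
\begin{gather*}
\phi(y)=N\int\psi(t,y,\cdot)\dd\mu^{\otimes(N-1)},\\
K(y,y')=N(N-1)\int D_1D_2\psi(t,y,y',\cdot)\dd\mu^{\otimes(N-2)}.
\end{gather*}
Let $\mathcal K$ be the integral operator on $H$ with kernel $K(\xi(\omega),\xi(\omega'))$. Let $\Lambda>0$ bound $|\nabla^2\phi|$ for all $\mu$. The constant $\Lambda$, and those written $L$ or $O(\cdot)$, may depend on $N$.

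Expand $\mu_{\xi+h}^{\otimes N}$ in powers of $\mu_{\xi+h}-\mu$. The term of degree $r$ contributes the expectation of an $r$-fold mixed difference of $\psi$, which is $O(\|h\|_1^r)$. For $r=2$ the contribution is $\frac12\mathcal K[h]+O(\|h\|^2\|h\|_1)$. So for $\|h\|\le1$,
\begin{equation}\label{expand}
\Psi(t,\xi+h)=\Psi(t,\xi)+\langle q,h\rangle+\E^1\Delta(\xi,h)+\tfrac12\mathcal K[h]+O(\|h\|^3),
\end{equation}
where $q=\nabla\phi(\xi)$. Put $p=\partial_t\Psi(t,\xi)$.

\emph{Step 1: a family of test functions.} Let $P$ be the conditional expectation with respect to a finite partition of $\Omega^1$. Let $A$ be a bounded random matrix with $A\in\mathcal M(\xi)$ a.e. Define
\begin{equation}\label{Q}
Q[h]=\mathcal K[h]+\E^1\Big\{\nabla^2\phi(\xi)[h]+\big(A-\nabla^2\phi(\xi)\big)[h-Ph]\Big\}.
\end{equation}
Put $g=Ph$ and $z=h-g$. Since $\nabla^2\phi$ is Lipschitz,
\[
\begin{split}
\Delta(\xi,h)&=\Delta(\xi,g)+\big(\nabla\phi(\xi+g)-\nabla\phi(\xi)\big)\cdot z+\Delta(\xi+g,z)\\
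&\ge\tfrac12\nabla^2\phi(\xi)[h]-\tfrac12\nabla^2\phi(\xi)[z]+\tfrac12A[z]-L|g|(|g|^2+|z|^2).
\end{split}
\]
The partition is finite, so $\|g\|_\infty=O(\|h\|)$ and the last term has expectation $O(\|h\|^3)$. Also $\partial_t\Psi$ is locally Lipschitz. By (\ref{expand}), for $L$ large, the test function
\[
\chi(s,\xi+h)=\Psi(t,\xi)+p(s-t)+\langle q,h\rangle+\tfrac12Q[h]-L\big(|s-t|^{3/2}+\|h\|^3\big)
\]
touches $\Psi$ from below at $(t,\xi)$. It remains to choose $P$ and $A$ so that
\begin{equation}\label{goal}
p+\mathcal H(\xi,q,Q)\ge-Cr_N(1+\|\xi\|^2).
\end{equation}

\emph{Step 2: $\xi$ takes finitely many values $y_c$.} Assign to each $y_c$ an action $\alpha_c$, all of the same order, and let $\alpha=\alpha_c$ on $\{\xi=y_c\}$. Use (\ref{sub}) with the profile for which $\alpha^i=\alpha_c$ when $x_i=y_c$, and integrate against $\mu^{\otimes N}$. By symmetry and (\ref{emp}),
\begin{equation}\label{int}
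p+Y(\alpha)+\E^1\int\Delta(\xi,\Gamma^\alpha\kappa)\dd e\ge-Cr_N(1+\|\xi\|^2).
\end{equation}
Here the coefficients are evaluated at $(\xi,\mu)$, and
\[
Y(\alpha)=\E^1\Big\{f^\alpha+q\cdot b^\alpha+\tfrac12\nabla^2\phi(\xi)[S^\alpha]\Big\}+\tfrac12\mathcal K[S^\alpha].
\]
Note that $Y(\alpha)$ and $\Gamma^\alpha$ depend on the arrays only, not on $\kappa$.

Fix $\delta\in(0,1)$ with $\Lambda\sqrt\delta\le r_N$. Let $P=\E^1[\,\cdot\,|\xi]$. Let $\mathbf A$ be the set of $\sigma(\xi)$-measurable $A\in\mathcal M(\xi)$ with $|A|\le\Lambda(n+1/\delta)$. It is a nonempty compact convex set of finite dimension. For $A\in\mathbf A$, (\ref{Q}) becomes
\[
Q_A[h]=\mathcal K[Ph]+\E^1\big\{\nabla^2\phi(\xi)[Ph]+A[h-Ph]\big\}.
\]
Hence $\ell_a(A):=\ell(\xi,a;q,Q_A)$ is affine in $A$. It depends on $a$ only through the conditional laws of $a$ on the sets $\{\xi=y_c\}$, and it is continuous in these laws, uniformly in $A$.

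By the minimax theorem \cite{Fan}, $\max_A\inf_a\ell_a(A)$ is the infimum of $\max_A\bar\ell(A)$ over finite convex combinations $\bar\ell$ of the functions $\ell_a$. By approximation, it suffices to consider $\bar\ell=\frac1m\sum_{j\le m}\ell_{a_j}$, where $m$ is arbitrary and the conditional law of $a_j$ on $\{\xi=y_c\}$ has the form $\frac1m\sum_{l\le m}\delta_{u^c_{jl}}$. For the arrays $(u^c_{jl})$, Definition \ref{action} gives
\[
\bar\ell(A)=Y(\alpha)+\tfrac12\E^1A[\Gamma^\alpha].
\]
Choose $A$ and $\kappa$ on each set $\{\xi=y_c\}$ by Lemma \ref{dual}. Then (\ref{int}) and the choice of $\delta$ give $p+\bar\ell(A)\ge-Cr_N(1+\|\xi\|^2)$. So (\ref{goal}) holds for some $A\in\mathbf A$.

\emph{Step 3: general $\xi$.} Let finitely valued $\xi'$ tend to $\xi$ in $H$, and mark with a prime the objects that Step 2 attaches to $\xi'$. The random variable
\[
\rho=\sup_{z\in\R^n}\big|\nabla^2\phi(\xi+z)-\nabla^2\phi'(\xi'+z)\big|
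\]
is at most $2\Lambda$ and tends to $0$ in measure. By Taylor's formula, $A:=A'-\rho I\in\mathcal M(\xi)$. Define $Q$ by (\ref{Q}) with this $A$ and with $P=P'$.

The operators $Q$ and $Q'$ stay bounded, because $\delta$ does not depend on $\xi'$. We have $p'\to p$, $q'\to q$, and $\mathcal K'\to\mathcal K$ in norm. The coefficients $F,B,\Sigma$ at $(\xi',a)$ converge to those at $(\xi,a)$, uniformly in $a$. Finally, for $h=\Sigma(\xi',a)$, both $|h|$ and $|h-P'h|$ are at most $C(1+|\xi'|+\|\xi'\|)$, and the squares of these bounds are uniformly integrable. Hence $Q[h]-Q'[h]\to0$ uniformly in $a$. It follows that $\mathcal H(\xi,q,Q)-\mathcal H(\xi',q',Q')\to0$. Since $r_N>0$, (\ref{goal}) holds with a larger $C$ once $\xi'$ is close to $\xi$. \hfill$\Box$

\paragraph{Proof of Theorem \ref{main}.}
\emph{Step 1.} Let $w$ be a super-solution, with $|w|\le C(1+\|\xi\|)^\nu$ for some $\nu\ge1$. Put $\Theta(t,\xi)=e^{\beta(T-t)}(1+\|\xi\|^2)^\nu$, with $\beta$ so large that for all $a$,
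\[
\partial_t\Theta+\langle D\Theta,B(\xi,a)\rangle+\tfrac12D^2\Theta[\Sigma(\xi,a)]\le-\Theta .
\]
Let $\Psi=\Psi_N$ be as in Lemma \ref{touch}. By (\ref{emp}), we can take $\gamma=Cr_N$ such that $\Psi(T,\cdot)\le G+\gamma\Theta(T,\cdot)$ and the error in Lemma \ref{touch} is at most $\gamma\Theta$. We claim that
\begin{equation}\label{cmp}
w\ge\Psi_N-2\gamma\Theta .
\end{equation}

Suppose not. For small $\delta>0$, the function $Z=w-\Psi+2\gamma\Theta+\delta/t$ takes a negative value in some set $[t_0,T]\times\{\|\xi\|\le R\}$, with $t_0>0$, and is nonnegative on its boundary. By Stegall's principle \cite{St}, a bounded continuous function on a closed bounded convex subset of a Hilbert space attains its minimum after the addition of a suitable linear functional of arbitrarily small norm. So $Z+\lambda$ has an interior minimum $(t,\xi)$, for a linear $\lambda$ as small as we please.

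Take $\chi$ from Lemma \ref{touch} at this point. Then $w-(\chi-2\gamma\Theta-\delta/t-\lambda)$ has a local minimum there. The super-solution inequality gives
\[
0\ge-\gamma\Theta+2\gamma\Theta+\delta/t^2-C(1+R)\|\lambda\|\ge\gamma-C(1+R)\|\lambda\| .
\]
This is false for small $\lambda$, which proves (\ref{cmp}).

\emph{Step 2.} Let $\hat V$ be a limit point of $(v_N)$. By (\ref{lim}) and (\ref{emp}), $\Psi_N\to\hat V$ pointwise along the subsequence. So (\ref{cmp}) shows that $\hat V$ lies below every super-solution. By Lemma \ref{sol}, all limit points are super-solutions, and hence they coincide. By Lemma \ref{compact}, the whole sequence converges. This proves the assertions about $\uV$.

\emph{Step 3.} After conditioning on the noises other than $W$, a pure strategy is a control of the original problem. So $V\le v_N^0$ on $H_N$. Conversely, every control is a limit in measure of pure strategies for $N$ agents, as $N\to\infty$. The cost is continuous in the control, and Lipschitz in $\xi$ uniformly in the control. Hence $v^0_N(t,\xi_N)\to V(t,\xi)$. By Lemma \ref{compact}, $V$ is a limit point of $(v_N^0)$, and by Lemma \ref{sol} it is a viscosity solution.

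Let $v$ be a sub-solution and let $a\in\mathcal A$. Then $v$ is a sub-solution of the linear equation with $\mathcal A_0=\{a\}$. Proposition \ref{known}, with terminal datum $v(s,\cdot)$, gives
\[
v(t,\xi)\le\E\Big[\int_t^sF(X_r,a)\dd r+v(s,X_s)\Big]
\]
for the constant control $a$. Iterating along a pure strategy yields $v\le v_N^0$ on $H_N$. Letting $N\to\infty$, we get $v\le V$. \hfill$\Box$

\section{Uniqueness and non-uniqueness via the jump problem}\label{s4}

We begin with the simplest controlled volatility.

\begin{theorem}\label{ex}
Let $n=d=1$, $U=\{-1,1\}$, $b=f=0$, $\sigma=u$, and let $\Phi=\Phi(x)$ be Lipschitz. Then $V(t,\xi)=\E^1\bar v(t,\xi)$, where $\bar v(t,y)=\E\Phi(y+W_{T-t})$. Moreover:
\begin{enumerate}
\item[(i)] if $\Phi$ is convex, then $\uV(t,\xi)=\E^1\Phi(\xi)$ for all $t$;
\item[(ii)] equation (\ref{hjb}) has a unique viscosity solution if and only if $\Phi$ is affine.
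\end{enumerate}
\end{theorem}

\paragraph{Proof.}
By L\'evy's theorem, each agent follows a Brownian motion under any control. This gives the formula for $V$. The array of order $2$ with $u_{jl}=(-1)^l$ has $S=0$ and $|\Gamma|=1$.

(i) Each $X^i$ in (\ref{sys}) is a martingale, so $v_N\ge G$ by Jensen's inequality. The above array with $\kappa=0$ keeps the state fixed, so $v_N=G$.

(ii) If $\Phi$ is affine, then $\uV=V$ by (i). Conversely, suppose $\uV=V$ and fix $z\ne0$. With $\kappa=z\Gamma^\top\one_{[0,z^{-2}]}$, an agent moves by $z$ times a compensated Poisson process $\tilde\Pi$ of rate $z^{-2}$. Start all agents at $y$. Use this action on $[t,t+\tau]$ and a pure one afterwards. This gives
\[
\bar v(t,y)=\uV(t,\delta_y)\le\E\,\bar v(t+\tau,y+z\tilde\Pi_\tau).
\]
Let $\tau\to0$ and use $\partial_t\bar v=-\frac12\bar v_{yy}$. For $t<T$ and all $y,z$ we obtain
\[
\bar v(t,y+z)\ge\bar v(t,y)+z\bar v_y(t,y)+\tfrac12z^2\bar v_{yy}(t,y).
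\]
Small $z$ of both signs force $\bar v_{yyy}=0$. Being Lipschitz, $\bar v(t,\cdot)$ is affine, and so is $\Phi$. \hfill$\Box$

\begin{remark}
For $\Phi(x)=|x|$ we get $(V-\uV)(t,\delta_0)=\sqrt{2(T-t)/\pi}$. By (\ref{lip}), no gap of larger order in $T-t$ is possible. For $\Phi(x)=\cos x$ we get two distinct bounded solutions.

One can also check directly that $v(t,\xi)=\|\xi\|_1$ is a solution. At any touching point, $\partial_t\varphi=0$. At a maximum, $Q\ge0$ by convexity. At a minimum, the argument for (\ref{diag}) applies, so the mean of $Q[\sum_i\pm\one_{I_i}]$ over independent signs is at most $3\eta$. Hence $\mathcal H\le0$ there.
\end{remark}

\begin{theorem}\label{dich}
Assume \emph{(A1)}. Equation (\ref{hjb}) has a unique viscosity solution for all $f,\Phi$ satisfying \emph{(A2)} if and only if $\sigma$ does not depend on $u$.
\end{theorem}

\paragraph{Proof.}
Sufficiency is the known Proposition \ref{known}. For necessity, suppose that $\zeta=\frac12(\sigma(\cdot,\cdot,u_1)-\sigma(\cdot,\cdot,u_2))$ is nonzero at $(x_0,\mu_0)$. By continuity we may assume that $\mu_0$ has an atom at $x_0$. Let $\xi_0$ have law $\mu_0$, and take
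\begin{gather*}
\Phi(x)=\sqrt{1+|x|^2},\\
f(x,u)=-b(x,\mu_0,u)\cdot\nabla\Phi(x)-\tfrac12\nabla^2\Phi(x)[\sigma(x,\mu_0,u)].
\end{gather*}
Since $|\nabla^r\Phi(x)|\le C(1+|x|)^{1-r}$ for $r\le3$, (A2) holds.

Start from $\xi_0$ at time $T-\tau$. By It\^o's formula, the cost of any control differs from $G(\xi_0)$ by at most $C\,\E\int_{T-\tau}^T(1+\|X_s\|)\|X_s-\xi_0\|\dd s$. Thus
\[
V(T-\tau,\xi_0)=G(\xi_0)+O(\tau^{3/2}).
\]
In (\ref{sys}), let all agents use the action of order $2$ with $u_{jl}=u_l$ and $\kappa=0$. The drift, the volatility and the running cost are then the averages of their values at $u_1$ and $u_2$, and the noise is $(W^1+W^2)/\sqrt2$. This system is defined on all of $H$, and its cost is continuous in the initial state, so it bounds $\uV$ from above. It\^o's formula now gives
\[
\uV(T-\tau,\xi_0)\le G(\xi_0)-\frac\tau2\,\E^1\nabla^2\Phi(\xi_0)[\zeta(\xi_0,\mu_0)]+o(\tau).
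\]
As $\nabla^2\Phi$ is positive definite, $\uV(T-\tau,\xi_0)<V(T-\tau,\xi_0)$ for small $\tau$. \hfill$\Box$

\medskip
Theorem \ref{main} also gives uniqueness in cases that Proposition \ref{known} does not reach.

\begin{theorem}\label{conv}
Assume \emph{(A1)--(A2)}. Suppose that $U$ is convex, that $b$ and $\sigma$ are affine functions of $(x,\int y\,\mu(\mathrm dy),u)$, and that $F$ and $G$ are convex on $H\times\mathcal A$ and $H$, respectively. Then $V$ is the unique viscosity solution of (\ref{hjb}).
\end{theorem}

\paragraph{Proof.}
Take a strategy for $N$ agents, of order $m_s$ at time $s$. Let $\bar a_s\in\mathcal A$ be equal on $I_i$ to the average of the array of agent $i$. By convexity, $F^{\ba_s}(X_s,\mu_{X_s})\ge F(X_s,\bar a_s)$. The process $\bar W=\int m_s^{-1/2}\sum_{j\le m_s}\mathrm dW^j_s$ is a Brownian motion. Computing the covariation of $X$ with $\bar W$ shows that
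\[
\mathrm dX_s=B(X_s,\bar a_s)\dd s+\Sigma(X_s,\bar a_s)\dd\bar W_s+\mathrm dM_s ,
\]
where $M$ is a square integrable martingale orthogonal to $\bar W$.

Project on the natural filtration of $\bar W$. By martingale representation, the projection of $M$ vanishes. Since $B$ and $\Sigma$ are affine, the projections of $X$ and $\bar a$ are a state and a control of the original problem. By Jensen's inequality, their cost is at most that of the strategy. Hence $v_N\ge V$ on $H_N$, and $\uV=V$. \hfill$\Box$

\section{Concluding remark}\label{s5}

Under (A1)--(A2), the lifted equation confines its solutions to the interval $[\uV,V]$, and both ends are attained. The value function is always characterized as the maximal solution. It is the only solution exactly when jumps give no advantage in the large population limit. This does not conflict with \cite{L1,ZTZ,CTQ,BEHZ}, which use other test functions.

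Two cases lie outside our description of the minimal solution. 1) The distance $\W$ was used in (\ref{emp}), for compactness, in (\ref{diag}), and to discard very large jumps. We make no claim about the form of $\uV$ for data that are Lipschitz only for the $2$-Wasserstein distance. 2) The passage from (\ref{sub}) to (\ref{int}) uses linearity in $\psi$ for a fixed action. A recursive cost whose generator is nonlinear in $(y,z)$ would need another argument. The counterexamples belong to both of these larger classes.

\section{Appendix: Technical Lemmas}\label{app}

\subsection{Proof of Lemma \ref{basic}}

\paragraph{Proof.}
Let $X$ and $Y$ start from $x$ and $y$ under the same strategy. Put $e_i(s)=(\E|X^i_s-Y^i_s|^2)^{1/2}$ and $\bar e=\frac1N\sum_ie_i$. By Minkowski's inequality, $\E\W(\mu_{X_s},\mu_{Y_s})^2\le\bar e(s)^2$. It\^o's isometry and Gronwall's lemma give
\[
e_i(s)\le Ce_i(t)+C\Big(\int_t^s\bar e(r)^2\dd r\Big)^{1/2}.
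\]
Average over $i$, square, and apply Gronwall's lemma again. This gives $\bar e(s)\le C\|x-y\|_1$. So the cost of each strategy, and hence $v(t,\cdot)$, is Lipschitz for $\|\cdot\|_1$ with a uniform constant. Since $v(t,\cdot)$ is symmetric, it is Lipschitz for $\W$.

The inequality $\ge$ in (\ref{dpp}) follows by conditioning on the noise up to time $s$. For $\le$, split a large ball of $H_N$ into finitely many small cells. After time $s$, use a nearly optimal strategy for a chosen point of the cell containing $X_s$, and a fixed profile if $X_s$ is outside the ball. The error is small by the Lipschitz bound, the linear growth of the costs, and (\ref{mom}). Finally, (\ref{dpp}) and (\ref{mom}) give the estimate in time. \hfill$\Box$

\subsection{Proof of Lemma \ref{compact}}

\paragraph{Proof.}
By scaling, we may assume $\|\xi\|\le1$ in (\ref{emp}). For $R\ge1$, project $\R^n$ on the ball of radius $R$, and then on a $1/R$-net of that ball with $p_R$ points. This moves $\mu_\xi$ by at most $2/R$ in $\W$. It moves $\mu_x$ by at most $1/R+\frac1N\sum_i(|x_i|-R)^+$, and the last average has second moment at most $R^{-2}+N^{-1}$. The mean squared distance between the two projected measures is at most $CR^2p_R/N$. Letting $N\to\infty$ and then $R\to\infty$ proves (\ref{emp}).

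The functions $\tilde v_N(t,\mu)=\int v_N(t,x)\,\mu^{\otimes N}(\mathrm dx)$ satisfy (\ref{lip}) on $[0,T]\times\mathcal P_2$, by coupling. By (\ref{emp}), $|\tilde v_N(t,\mu_x)-v_N(t,x)|\le Cr_N\|x\|$. The sets $\{\mu:\int|y|^2\mu(\mathrm dy)\le R^2\}$ are compact for $\W$. By the Arzel\`a--Ascoli theorem, any subsequence has a further subsequence that converges uniformly on each of these sets, uniformly in time. Linear growth then gives (\ref{lim}). The same proof applies to $v_N^0$. \hfill$\Box$

\subsection{Proof of Lemma \ref{smooth}}

\paragraph{Proof.}
The data do not depend on time, so we may define $v_N$ for $t\in[-1,T]$. Put
\[
w(t,x)=\max_{y\in H_N}\big\{v_N(t,y)-\|x-y\|^2/\varepsilon\big\}.
\]
Then $w$ is symmetric and Lipschitz in $x$, and $0\le w-v_N\le C\varepsilon$. Every maximizer $y$ satisfies $\|x-y\|\le C\varepsilon$.

Fix $\ba$, $\mu$ and $z\in H_N$, and write $\mathcal E=\varepsilon+\W(\mu_z,\mu)^2/\varepsilon$. Let $\|x-z\|\le\varepsilon$, and let $y$ be a maximizer for $(t,x)$. Let $Y$ solve (\ref{sys}) from $y$ with the constant profile $\ba$. Let $X$ start from $x$ and be driven by the same noises, with coefficients frozen at $(z_i,\mu)$. By It\^o's formula and (\ref{mom}),
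\begin{gather*}
\varepsilon^{-1}\E\|X_{t+\tau}-Y_{t+\tau}\|^2\le\varepsilon^{-1}\|x-y\|^2+C\tau\mathcal E+O(\tau^2),\\
\E\int_t^{t+\tau}F^\ba(Y_s,\mu_{Y_s})\dd s\le\tau F^\ba(z,\mu)+C\tau\mathcal E+O(\tau^{3/2}).
\end{gather*}
The remainders are uniform in $t$ and in $x$ with $\|x-z\|\le\varepsilon$. Use $Y_{t+\tau}$ as a competitor in the definition of $w(t+\tau,X_{t+\tau})$, and apply (\ref{dpp}). This gives
\begin{equation}\label{last}
\E\,w(t+\tau,X_{t+\tau})-w(t,x)\ge-\tau F^\ba(z,\mu)-C\tau\mathcal E-O(\tau^{3/2}).
\end{equation}

Let $\psi$ be the convolution of $w$ with a smooth probability density that is radial in space and supported in $[0,\varepsilon^2]\times\{\|x\|\le\varepsilon\}$. It has the stated symmetry and regularity, and (\ref{lip}) gives $|\psi-v_N|\le C\varepsilon(1+\|x\|)$. The law of $X_{t+\tau}-x$ does not depend on $(t,x)$. So (\ref{last}) can be averaged, and it holds for $\psi$ at $(t,z)$. Divide by $\tau$ and let $\tau\to0$. We obtain (\ref{sub}) at $(t,z)$ for $t<T$, and for $t=T$ by continuity. \hfill$\Box$

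\begin{thebibliography}{99}

\bibitem{BEHZ} E. Bayraktar, I. Ekren, X. He and X. Zhang, A comparison principle for Wasserstein PDEs with state- and law-dependent common noise, arXiv:2606.04377.

\bibitem{BLPR} R. Buckdahn, J. Li, S. Peng and C. Rainer, Mean-field stochastic differential equations and associated PDEs, \emph{Ann. Probab.} 45 (2017), 824--878.

\bibitem{CTQ} H. Cheung, H. M. Tai and J. Qiu, Viscosity solutions of a class of second order Hamilton--Jacobi--Bellman equations in the Wasserstein space, arXiv:2312.10322.

\bibitem{CGKPR} A. Cosso, F. Gozzi, I. Kharroubi, H. Pham and M. Rosestolato, Master Bellman equation in the Wasserstein space: uniqueness of viscosity solutions, \emph{Trans. Amer. Math. Soc.} 377 (2024), 31--83.

\bibitem{DE} R. Deville and E. M. El Haddad, The subdifferential of the sum of two functions in Banach spaces II. Second order case, \emph{Bull. Austral. Math. Soc.} 51 (1995), 235--248.

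\bibitem{EM} N. El Karoui and S. M\'el\'eard, Martingale measures and stochastic calculus, \emph{Probab. Theory Related Fields} 84 (1990), 83--101.

\bibitem{FGS} G. Fabbri, F. Gozzi and A. \'Swi\k{e}ch, \emph{Stochastic Optimal Control in Infinite Dimension}, Springer, 2017.

\bibitem{Fan} K. Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. U.S.A.} 39 (1953), 42--47.

\bibitem{GMS} W. Gangbo, S. Mayorga and A. \'Swi\k{e}ch, Finite dimensional approximations of Hamilton--Jacobi--Bellman equations in spaces of probability measures, \emph{SIAM J. Math. Anal.} 53 (2021), 1320--1356.

\bibitem{Kr} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, \emph{Probab. Theory Related Fields} 117 (2000), 1--16.

\bibitem{L1} P.-L. Lions, Viscosity solutions of fully nonlinear second-order equations and optimal stochastic control in infinite dimensions. I, \emph{Acta Math.} 161 (1988), 243--278.

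\bibitem{L3} P.-L. Lions, Viscosity solutions of fully nonlinear second-order equations and optimal stochastic control in infinite dimensions. III, \emph{J. Funct. Anal.} 86 (1989), 1--18.

\bibitem{NS} A. S. Nemirovskii and S. M. Semenov, On polynomial approximation of functions on Hilbert space, \emph{Math. USSR-Sb.} 21 (1973), 255--277.

\bibitem{PW} H. Pham and X. Wei, Dynamic programming for optimal control of stochastic McKean--Vlasov dynamics, \emph{SIAM J. Control Optim.} 55 (2017), 1069--1101.

\bibitem{St} C. Stegall, Optimization of functions on certain subsets of Banach spaces, \emph{Math. Ann.} 236 (1978), 171--176.

\bibitem{SW} A. \'Swi\k{e}ch and L. Wessels, Finite dimensional projections of HJB equations in the Wasserstein space, arXiv:2408.07688.

\bibitem{Z} L. Zhang, Stochastic recursive optimal control of McKean--Vlasov type: a viscosity solution approach, arXiv:2307.00983.

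\bibitem{ZTZ} J. Zhou, N. Touzi and J. Zhang, Viscosity solutions for HJB equations on the process space, arXiv:2401.04920.

\end{thebibliography}

\end{document}
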